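\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{remark}{Remark}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\In}{\operatorname{In}}
\newcommand{\Out}{\operatorname{Out}}
\newcommand{\Reg}{\operatorname{Reg}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\see}[1]{\par\noindent Proof. See Appendix~\ref{#1}.\hfill$\square$}

\title{Descent Methods for Single Hidden Layer Networks\\ Can Be Almost as Slow as Exhaustive Search}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{TKF} train single hidden layer ReLU networks by a blockwise difference-of-convex (DC) method. Under additional assumptions, it converges to a limiting-critical point from every initialization. We study how long the way to such a point can be. For a fixed dimension $n\ge3$ and a fixed width $N$, we construct $m$ samples and an initialization from which \emph{every} descent path meets $\Omega(m^{(n-1)N+1})$ activation patterns before it reaches a limiting-critical point or lowers the loss by $1\%$. Yet some monotone path lowers the loss by $99\%$. The network has only $\mathcal O(m^{nN})$ patterns in total. Uniformly over $3\le n\le m/10$ and $N\le m/14$, the worst-case number of patterns is $(m/n)^{\Theta(nN)}$, which can be as large as $2^{\Theta(m^2)}$. For $N\ge2m$, seven patterns suffice. The lower bounds are unconditional and hold for every DC decomposition, choice of blocks, and restart rule.
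\end{abstract}

\section{Introduction}

A ReLU network with one hidden layer can be trained by exhaustive search. One lists all activation patterns, that is, all ways in which the neurons can be switched on and off on the samples, and solves convex problems for each of them \citep{ABMM}. With $m$ samples in $\R^n$ and $N$ neurons, the list has up to order $m^{nN}$ entries. Local methods give up global optimality in the hope of inspecting far fewer patterns.

One such method is DCON, due to \citet{TKF}. For covariates $x_j\in\R^n$, targets $y_j\in\R$, and $\sigma(t)=\max(t,0)$, it minimizes
\begin{equation}
L(\theta)=\sum_{j=1}^m\Big(\sum_{l=1}^N\alpha_l\,\sigma(\langle w_l,x_j\rangle+b_l)-y_j\Big)^2+\gamma\Reg(\theta)
\tag{\textsf{P}}\label{eq:P}
\end{equation}
over $\theta=(\alpha,W,b)$. It updates one neuron at a time with the DC algorithm (DCA) and then refits $\alpha$. Its authors prove convergence to a limiting-critical point, under additional assumptions, for arbitrary initial weights and without over-parameterization. Their rates are asymptotic. Their bound on the length of an inner loop is $2^m$, or $4^m$ with restarts, and they regard it as far from tight. This leaves open whether a better analysis, or a better method of the same kind, could have a worst-case guarantee much stronger than that of exhaustive search.

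We show that the loss landscape rules this out. It can contain a valley that has no limiting-critical point and winds through a number of patterns whose exponent is nearly maximal. Our contributions are the following.
\begin{quote}\begin{enumerate}
\item For fixed $n\ge3$ and $N$, all descent paths can be forced through $\Omega(m^{(n-1)N+1})$ patterns. Along the way, one neuron switches $\Omega(m^{(n-1)N})$ times on a single sample (Theorem~\ref{thm:main}).
\item For all $3\le n\le m/10$ and $N\le m/14$, the worst-case number of patterns is $(m/n)^{\Theta(nN)}$. This range contains networks with $\Theta(m^2)$ parameters. The restriction on the width is optimal up to a constant factor (Theorem~\ref{thm:sharp}).
\item DCON and its inexact, proximal, and restarted variants can need $\Omega(m^{(n-1)N})$ convex subproblems. A single inner loop can need $2^{\Omega(m)}$ iterations (Corollary~\ref{cor:dcon}).
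\end{enumerate}\end{quote}

Section~\ref{sec:background} reviews earlier work, and Section~\ref{sec:problem} defines descent paths. Section~\ref{sec:construction} builds the training set, and Section~\ref{sec:analysis} derives the bounds. Section~\ref{sec:conclusion} states what remains open.

\section{Background}\label{sec:background}

Related results concern (i)~the complexity of global training, (ii)~the speed of local methods, and (iii)~the existence of descent paths.

\textbf{\emph{Global training:}} \citet{ABMM} minimize the unregularized loss in time $2^Nm^{nN}\mathrm{poly}(m,n,N)$. Under the exponential time hypothesis, time $m^{o(n)}$ is impossible even for one neuron \citep{FHN}. If the width is part of the input, training is NP-hard for $n=2$ \citep{FH}, and it is $\exists\R$-complete with two outputs \citep{BHJMW}. These theorems concern global minimizers and do not bound the effort needed to reach a critical point. From the last two papers, we take the idea of using samples to impose linear relations between neurons.

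\textbf{\emph{Local methods:}} Worst-case rates of DCA are known for general DC functions in terms of the accuracy \citep{RPG,GT}. Exponentially long runs are known for particular algorithms, such as $k$-means \citep{Vattani} and gradient descent on deep linear networks \citep{Shamir}. The work closest to ours concerns Nesterov's Chebyshev--Rosenbrock functions, whose valleys follow the iterates of a folding map. \citet{Jarre} shows that all polygonal descent paths for the smooth version need exponentially many segments. \citet{GO} show that a piecewise linear version has only one limiting-critical point. We use Nesterov's folding idea. Iterated folding is also the standard way to separate deep from shallow networks \citep{Telgarsky}. Here, about $nN$ folds are composed inside the \emph{loss} of a shallow network, using as few as $\mathcal O(n+N)$ samples.

\textbf{\emph{Existence of descent paths:}} Once the width is a sufficiently large multiple of $m$, the loss has no spurious valleys. This is shown by \citet{VBB} without regularization and by \citet{WLP} with weight decay. Our upper bound for $N\ge2m$ only counts the patterns on a path of the kind built by \citet{WLP}.

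In sum, we know of no earlier lower bound for local training whose exponent grows like the product $nN$.

\section{Optimization Problem}\label{sec:problem}

\subsection{Problem Statement}

We identify $(w_l,b_l)$ with the affine function $u_l(x)=\langle w_l,x\rangle+b_l$. Let $M$ be the matrix with rows $(x_j,1)$. As in \citet{TKF}, we require $M$ to have full column rank and $\gamma$ to be positive. The regularizer is
\[
\Reg(\theta)=\sum_{l=1}^N\big(\|u_l\|_*^2+\alpha_l^2\big),\qquad \|u\|_*^2=\sum_{j=1}^m u(x_j)^2,
\]
so that $L$ is $m$ times their objective. All statements and proofs also hold for ordinary weight decay, where $\|u\|_*^2=\|w\|^2+b^2$.

A point is \emph{limiting-critical} if it is a limit of points at which $L$ has Fr\'echet subgradients tending to zero. Every local minimizer is limiting-critical. A Fr\'echet subgradient $g$ at $\theta$ satisfies $\langle g,v\rangle\le L'(\theta;v)$, where $L'$ is the one-sided directional derivative. This gives the following test.

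\begin{remark}\label{rem:test}
Suppose that, for some $c>0$, every $\theta$ near $\bar\theta$ has a direction $v\neq0$ with $L'(\theta;v)\le-c\|v\|$. Then all Fr\'echet subgradients near $\bar\theta$ have norm at least $c$, so $\bar\theta$ is not limiting-critical.
\end{remark}

\subsection{Descent Paths}

\begin{definition}
The \emph{activation pattern} of $\theta$ is the set $\{(l,j):u_l(x_j)\ge0\}$. A \emph{descent path} is a continuous curve $\theta(s)$, $s\in[0,1]$, with $L(\theta(s))\le L(\theta(0))$ for all $s$.
\end{definition}

The loss need not be monotone along a descent path, which makes lower bounds stronger.

\begin{remark}\label{rem:dca}
Let $L=g-h$ on some block of variables, with $g$ and $h$ convex, and let $z\in\partial h(\theta)$. The convex function $\varphi=g-h(\theta)-\langle z,\cdot-\theta\rangle$ majorizes $L$ and agrees with it at $\theta$. We call any move to a point $\theta'$ with $\varphi(\theta')\le\varphi(\theta)$ a \emph{DC step}. On the segment $[\theta,\theta']$, we have $L\le\varphi\le L(\theta)$. Hence the polygon through a sequence of DC steps is a descent path, even if the block and the decomposition change at every step. All updates of DCON, including restarts and the refit of $\alpha$, are DC steps.
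\end{remark}

Let $\A(m,n,N)$ be the smallest integer with the following property. For every training set, every $\gamma>0$, and every starting point, some descent path to a limiting-critical point meets at most $\A(m,n,N)$ activation patterns.

\begin{proposition}[Upper bounds]\label{prop:upper}
We have $\A(m,n,N)\le\big(2(em/n)^n\big)^N$. If $N\ge2m$, then $\A(m,n,N)\le7$.
\see{app:upper}
\end{proposition}

\section{Construction of the Training Set}\label{sec:construction}

Fix integers $n\ge3$, $N\ge1$, $k_1\ge1$, $k\ge2$, and $m$ with
\begin{equation}\label{eq:m}
m\ge(n-1)(2k+1)+N(2k_1+5).
\end{equation}
Put $k_2=\dots=k_n=k$, $K=k_1k^{n-2}$, and $Q=K^N$.

The idea is to confine each neuron to a curve along which an output coordinate sweeps $[0,1]$ a total of $K$ times while an input coordinate sweeps it once. We then tie the output of each neuron to the input of the next and give the first neuron a slight incentive to advance. We first describe this landscape in model coordinates and then realize it by samples.

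\subsection{Folding Within a Neuron}

A neuron has model coordinates $p=(p_0,\dots,p_n)\in\R^{n+1}$. Let $\Lambda(t)=\operatorname{dist}(t,2\mathbb Z)$. Note that $\Lambda(a\Lambda(t))=\Lambda(at)$ for integers $a$. Define a curve $\zeta:[0,1]\to\R^{n+1}$ by
\[
\zeta_0(t)=1,\qquad \zeta_1(t)=t,\qquad \zeta_{i+1}(t)=\Lambda(k_i\zeta_i(t)).
\]
Thus $\zeta_n(t)=\Lambda(Kt)$. Let $\mathcal C=\{a\zeta(t):a>0,\ t\in[0,1]\}$. Let $\mathcal F$ be the family of linear forms
\begin{align*}
f_{i,r}(p)&=k_ip_i-rp_0 &&(1\le i\le n,\ 0\le r\le k_i),\\
d_{i,r}(p)&=\begin{cases}k_ip_i-rp_0-p_{i+1},& r\text{ even},\\ k_ip_i-(r+1)p_0+p_{i+1},& r\text{ odd}\end{cases}&&(1\le i<n,\ 0\le r<k_i).
\end{align*}
Although $\zeta$ is defined by composition, it has an exact penalty without nested nonlinearities.

\begin{proposition}[Folding]\label{prop:fold}
There is a function $P=\sum_{f\in\mathcal F}c_f|f|+(\text{a linear form})$ that vanishes on $\mathcal C$ and has the following property. If $p_0>0$ and $p\notin\mathcal C$, then $P(p)>0$, and $P'(p;v)\le-1$ for some unit vector $v$.
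\see{app:fold}
\end{proposition}

\subsection{Coupling of the Neurons}

For a small $\delta\in(0,1/(4kQ))$, set $\rho_l=\delta^{-l}$ and
\[
\In(p)=p_1+\delta p_2,\qquad \Out(p)=\frac{p_n+\delta p_2+\delta p_0}{1+3\delta}.
\]
We work in the box $B=\{p:p_0\ge\frac12,\ \|p\|_\infty\le2\}$, where $|\In|\le3$ and $|\Out|\le2$.

The map $t\mapsto\In(\zeta(t))$ is a piecewise linear increasing bijection onto an interval $[0,\bar t]$ with $\bar t\ge1$. Let $\chi$ be the reparameterization of $\zeta$ with $\In(\chi(t))=t$. Since $\Out\circ\chi$ takes values in $(0,1)$, we can define a piecewise linear curve on $[0,\bar t]$ by
\[
\Gamma(t)=\big(\chi(s_1),\dots,\chi(s_N)\big),\qquad s_1=t,\qquad s_l=\frac{\sum_{i<l}\rho_i\Out(\chi(s_i))}{\sum_{i<l}\rho_i}\quad(l\ge2).
\]
This curve will be the floor of the valley. For $\p=(p^1,\dots,p^N)\in B^N$, $\kappa=1/100$, and a small $\tau>0$, define
\begin{align*}
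e_l(\p)&=\sum_{i<l}\rho_i\big(\Out(p^i)-\In(p^l)\big),&
r_{l,s}(\p)&=\sum_{i\le l}\big[(l-i+s)\rho_i(p^i_0-1)+\kappa e_i(\p)\big],\\
S(\p)&=\sum_{l=1}^N\big(r_{l,1/3}(\p)^2+r_{l,2/3}(\p)^2\big),&
E(\p)&=\sum_{l=1}^N\rho_lP(p^l)+S(\p)-\tau\In(p^1).
\end{align*}
We measure progress by $\In(p^1)$ and use the checkpoints $t_a=(a-\frac12)/(kQ)$ for $a=1,\dots,kQ$. They all lie in $(0,1-2\delta)$.

\begin{proposition}[Model valley]\label{prop:valley}
There are $\delta,\tau,\mu,c>0$ and an open neighborhood $U$ of the curve $\Gamma$, with $\overline U\subset B^N$ and $|p^1_0-1|\le\delta/2$ on $\overline U$, such that the following hold.
\begin{enumerate}
\item[(a)] $E\ge-\mu$ on $B^N$ and $E\ge7\mu$ on $\partial U$. Moreover, $E(\Gamma(t))=-\tau t$, and $\Gamma$ is $(\tau/c)$-Lipschitz.
\item[(b)] Every $\p\in U$ with $\In(p^1)<1-\delta$ has a unit direction $v$ with $E'(\p;v)\le-c$.
\item[(c)] On the slice $\{\p\in U:\In(p^1)=t_a\}$, each $f_{i,r}(p^l)$ has a constant nonzero sign. The $kQ$ resulting sign vectors are distinct. As $a$ increases, the sign of $f_{n,1}(p^N)$ changes at least $Q$ times.
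\end{enumerate}
\see{app:valley}
\end{proposition}

\subsection{Realization by Samples}

The squared error of a sample contains a term that is linear in the network output. We use these terms to produce $P$. To make the accompanying quadratic terms negligible, we place the samples in a tiny cluster and give them large targets.

Let $\xi,\eta\in(0,1)$ be small. Put $q_1=-\xi$ and $q_l=\sum_{i<l}\rho_i/\rho_l$ for $l\ge2$, so that $0<|q_l|<1$. With $J(p)=p_0+\kappa\Out(p)$, define
\begin{align*}
G_lp&=\rho_l\big(J(p),\ \ lJ(p)+\kappa q_l\In(p),\ \ p_0,\ \ p_3-p_2,\ \dots,\ p_{n-1}-p_2\big)\in\R^n,\\
(T_lp)(x)&=\langle G_lp,x\rangle+\eta\rho_lp_2 .
\end{align*}
For $n=3$, only the first three entries of $G_lp$ are present. The kernel of $G_l$ is spanned by
\[
\nu=(\nu_0,\dots,\nu_n)=(0,-\delta,1,\dots,1,-\delta).
\]
As $n\ge3$, we have $\nu_2=1$. Hence $T_l$ is a linear bijection onto the affine functions. The model coordinates $\p(\theta)$ of a network are defined by $\alpha_lu_l=T_lp^l$. They depend continuously on $\theta$.

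At a point $\eta x$ of the cluster, $T_lp$ takes the value $\eta\lambda_{l,x}(p)$, where
\[
\lambda_{l,x}(p)=\langle G_lp,x\rangle+\rho_lp_2
\]
does not depend on $\eta$. The next proposition shows that one cluster serves all neurons at once. This is why $m$ can be of order $n+N$ rather than $nN$.

\begin{proposition}[Shared samples]\label{prop:shared}
For each $\xi$, there are a list $X$ of $m-2N-1$ points in $\R^n$ and coefficients $\beta_x$ such that
\[
\sum_{l=1}^N\sum_{x\in X}\beta_x\,\sigma(\lambda_{l,x}(p^l))=\sum_{l=1}^N\rho_lP(p^l)-\tau\In(p^1)\qquad\text{on }B^N.
\]
For every $l$ and every $f\in\mathcal F$, some $\lambda_{l,x}$ with $x\in X$ is a nonzero multiple of $f$.
\see{app:shared}
\end{proposition}

Write $a_{l,s}=(l,-1,s,0,\dots,0)\in\R^n$, and let $R,Y>0$ be large. The training set has three parts.
\begin{itemize}
\item \textbf{Cluster samples:} the covariate $\eta x$ with target $-\beta_x/(2\eta)$, for each $x\in X$.
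\item \textbf{Coupling samples:} the covariate $a_{l,s}$ with target $\sum_{i\le l}(l-i+s)\rho_i$, for $1\le l\le N$ and $s\in\{\frac13,\frac23\}$.
\item \textbf{Exit sample:} the covariate $x^\star=\frac{R}{\kappa\xi\rho_1}a_{1,s^\star}$ with target $Y$, where $s^\star=-\kappa\xi(1-\delta)$.
\end{itemize}

\begin{proposition}[Loss in model coordinates]\label{prop:loss}
Fix $R$. If $\xi$ and then $\eta$ are chosen small enough, then $M$ has full column rank. Moreover, whenever all $\alpha_l>0$ and $\p=\p(\theta)\in B^N$,
\begin{equation}\label{eq:loss}
L(\theta)=C_0+E(\p)+F(\p)+\big(Y-\sigma(\psi(p^1))\big)^2+\gamma\Reg(\theta).
\end{equation}
Here $\psi(p)=R\big(\In(p)-(1-\delta)p_0\big)+\eta\rho_1p_2$. The constant $C_0\ge0$ and the function $F$ do not depend on $\gamma$ or $Y$. On $B^N$, the function $F$ is $(c/4)$-Lipschitz and satisfies $|F|\le\mu$.
\see{app:loss}
\end{proposition}

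\section{Complexity Analysis}\label{sec:analysis}

\subsection{Lower Bound for All Descent Paths}

We can now transfer the model valley to the loss. We say that a function changes sign $Q$ times if it takes $Q+1$ successive nonzero values of alternating sign.

\begin{theorem}[Long valleys]\label{thm:main}
Let $n\ge3$, $N\ge1$, $k_1\ge1$, $k\ge2$, and $m$ satisfy \eqref{eq:m}, and let $Q=(k_1k^{n-2})^N$. Let $\gamma>0$ and $\varepsilon\in(0,1)$. There are $m$ samples with $M$ of full column rank, a closed set $\V$ of parameters, an open set $\V_0\subset\V$, and a point $\theta^0\in\V_0$ with the following properties.
\begin{quote}\begin{enumerate}
\item[(V1)] \emph{No critical points:} $\V$ contains no limiting-critical point of $L$.
\item[(V2)] \emph{No progress:} $L>(1-\varepsilon)L(\theta^0)$ on $\V$.
\item[(V3)] \emph{No shortcut:} Every descent path that starts in $\V_0$ and leaves $\V$ meets at least $kQ$ distinct activation patterns. Along it, $u_N(x_j)$ changes sign at least $Q$ times for one fixed sample $j$.
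\item[(V4)] \emph{An exit:} Some path along which $L$ is nonincreasing leads from $\theta^0$ to a point with $L\le\varepsilon L(\theta^0)$.
\end{enumerate}\end{quote}
\see{app:main}
\end{theorem}

For example, take $m=1000$, $n=10$, and $N=30$, which is the scale of the main experiments of \citet{TKF}. Then $k_1=2$ and $k=40$ satisfy \eqref{eq:m}, and $Q>10^{393}$.

\subsection{Sharpness}

\begin{theorem}[Worst-case number of patterns]\label{thm:sharp}
\leavevmode
\begin{enumerate}
\item[(a)] For fixed $n\ge3$ and $N\ge1$, the quantity $\A(m,n,N)$ is $\Omega(m^{(n-1)N+1})$ and $\mathcal O(m^{nN})$. In particular, $\A(m,n,1)=\Theta(m^n)$.
\item[(b)] For all $3\le n\le m/10$ and $1\le N\le m/14$,
\[
(m/n)^{nN/12}\le\A(m,n,N)\le(m/n)^{2nN}.
\]
\end{enumerate}
\see{app:sharp}
\end{theorem}

With $n=\lfloor m/10\rfloor$, the quantity $\A$ is thus $2^{\Theta(m^2)}$ at width $\lfloor m/14\rfloor$. At width $2m$, it is at most $7$ by Proposition~\ref{prop:upper}. Short descent paths are therefore guaranteed by having enough neurons, but not by having many more parameters than samples.

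\subsection{Implications for DCON}

\begin{corollary}\label{cor:dcon}
\leavevmode
\begin{enumerate}
\item[(a)] On the training set of Theorem~\ref{thm:main}, a sequence of DC steps that starts in $\V_0$ must update $(w_N,b_N)$ at least $Q$ times to leave $\V$. It must leave $\V$ in order to converge to a limiting-critical point or to reach a loss of at most $(1-\varepsilon)L(\theta^0)$.
\item[(b)] For every $m\ge19$, there is an instance with $N=1$ and an initialization for which the first inner loop of DCON, with any restart rule, needs at least $2^{m/5-3}$ iterations to reach a local solution of its subproblem.
\end{enumerate}
\see{app:dcon}
\end{corollary}

Part~(b) shows that the iteration bound $\mathcal K$ required by Assumptions~2 and~3 of \citet{TKF} must be exponential in $m$ in the worst case. Both parts are proved by counting sign changes. They therefore remain true if all motion within an activation region is free of charge, so they are not an effect of slow convergence on ill-conditioned convex pieces.

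\section{Conclusions and Future Work}\label{sec:conclusion}

Convergence from every initialization, as proved for DCON, cannot be supplemented by a worst-case bound much better than that of exhaustive search. This holds for every method that follows a descent path, and it persists up to widths proportional to the number of samples.

Two questions remain. First, for $N\ge2$, the exponents $(n-1)N+1$ and $nN$ do not match, and our construction does not cover $n\le2$. Second, the result is a worst-case statement. The data span many orders of magnitude, (V1) relies on exact cancellations between samples, and the set of initial points is chosen adversarially. We make no claim about random data, random initialization, or methods that jump between components of a sublevel set. Any substantially better guarantee has to use such features or restrict the data.

\appendix

\section{Optimization Problem}

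\subsection{Proof of Proposition~\ref{prop:upper}}\label{app:upper}

Since $M$ has full column rank, $L$ is coercive. The sublevel set at the initial loss is thus compact and semialgebraic. It has finitely many components, each of which is compact and path-connected \citep{BCR}. A minimizer of $L$ on the component of the starting point is a local minimizer of $L$. Hence a descent path to a limiting-critical point exists.

Affine half-spaces cut out at most $2\sum_{i=0}^n\binom{m-1}{i}\le2(em/n)^n$ subsets of $m>n$ points in $\R^n$ \citep{Cover}. Applying this to each neuron gives the first bound.

For $N\ge2m$, we use three phases, following \citet{WLP}.

\underline{Phase 1:} Shrink each neuron with $\alpha_lu_l=0$ linearly to zero. Rescale each other neuron along $(s\alpha_l,u_l/s)$ until $|\alpha_l|=\|u_l\|_*$. The outputs do not change, and $\Reg$ does not increase. From now on, we vary only the masses $z_l=\alpha_l^2=\|u_l\|_*^2$. In these variables,
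\[
L=\Big\|\sum_lz_l\phi_l-y\Big\|^2+2\gamma\sum_lz_l
\]
with fixed vectors $\phi_l\in\R^m$. This is convex in $z$.

\underline{Phase 2:} Minimize $\sum_lz_l'$ subject to $z'\ge0$ and $\sum_lz'_l\phi_l=\sum_lz_l\phi_l$. A basic optimal solution has at most $m$ nonzero entries. Move $z$ linearly to it.

\underline{Phase 3:} Phases~1 and~2 also show that some global minimizer is balanced and has at most $m$ nonzero neurons. Assign these to unused positions, and interpolate the masses linearly between the current network and this minimizer.

By convexity, the result is a descent path. The pattern is constant in the interior of each phase. Together with the four endpoints, this gives at most seven patterns.\hfill$\square$

\section{Construction of the Training Set}

\subsection{Proof of Proposition~\ref{prop:fold}}\label{app:fold}

All functions below are positively homogeneous, so it suffices to consider $p_0=1$. For $i<n$, let
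\[
V_i=\sum_{r=0}^{k_i-1}|d_{i,r}|-\sum_{r=1}^{k_i-1}|f_{i,r}|-\tfrac12\big(d_{i,0}-d_{i,k_i-1}\big).
\]
We claim that
\begin{equation}\label{eq:V}
V_i(p)=|p_{i+1}-\Lambda(k_ip_i)|\qquad\text{if }p_i,p_{i+1}\in[0,1].
\end{equation}
Choose $q\in\{0,\dots,k_i-1\}$ with $k_ip_i\in[q,q+1]$, and drop the index $i$ from the forms. Then $d_r\ge0$ for $r<q$ and $d_r\le0$ for $r>q$. Likewise, $f_r\ge0$ for $r\le q$ and $f_r\le0$ for $r>q$. From $2f_r=d_{r-1}+d_r$, we obtain
\[
\sum_{r=1}^{q}f_r=\sum_{r<q}d_r+\tfrac12(d_q-d_0),\qquad
\sum_{r=q+1}^{k_i-1}f_r=\sum_{r>q}d_r+\tfrac12(d_q-d_{k_i-1}).
\]
Substitution gives $V_i=|d_q|$, which is \eqref{eq:V}.

Set $c_{n-1}=1$ and $c_i=k_{i+1}c_{i+1}+1$ for $i<n-1$. Let $V=\sum_{i<n}c_iV_i$, let $C$ be a Lipschitz constant of $V$, and define
\[
P(p)=V(p)+(C+1)\sum_{i=1}^n\big(\sigma(-p_i)+\sigma(p_i-p_0)\big).
\]
This has the required form, since $\sigma(t)=(t+|t|)/2$ and the forms $p_i$ and $p_i-p_0$ are multiples of $f_{i,0}$ and $f_{i,k_i}$.

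Suppose first that $(p_1,\dots,p_n)$ lies in the unit cube. By \eqref{eq:V}, $P(p)\ge0$, with equality exactly on $\mathcal C$. If $p\notin\mathcal C$, pick $i$ with $p_{i+1}\ne\Lambda(k_ip_i)$ and move $p_{i+1}$ toward $\Lambda(k_ip_i)$. This motion stays in the cube. It lowers $c_iV_i$ at rate $c_i$ and raises $c_{i+1}V_{i+1}$, if present, at rate at most $k_{i+1}c_{i+1}$. The derivative of $P$ is thus at most $-1$.

Outside the cube, comparison with the nearest point of the cube gives $P(p)>0$. Moving a coordinate that lies outside $[0,1]$ toward this interval gives a derivative of at most $C-(C+1)=-1$.\hfill$\square$

\subsection{Proof of Proposition~\ref{prop:valley}}\label{app:valley}

\underline{Choice of $\delta$.} For $t\in[0,1]$, we have $\chi(t)=\zeta(t')$ with $|t'-t|\le\delta$. As $\delta\to0$, we also have $\Out(p)\to p_n$ uniformly on $B$, and $\rho_{l-1}/\sum_{i<l}\rho_i\to1$. By induction on $l$, it follows that $s_l\to\Lambda(K^{l-1}t)$. Hence $\Gamma(t_a)$ tends to the point with coordinates
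\[
p_0^l=1,\qquad p^l_i=\Lambda\big(K^{l-1}k_1\cdots k_{i-1}\,t_a\big)\quad(1\le i\le n).
\]
We verify the sign statements of (c) at these limit points.

The integer $K^{l-1}k_1\cdots k_i$ divides $kQ$, and $kQt_a=a-\frac12$. Therefore $k_ip_i^l$ is not an integer, and no $f_{i,r}(p^l)$ vanishes.

The signs determine the interval $[r/k_i,(r+1)/k_i]$ that contains $p_i^l$. On this interval, $t\mapsto\Lambda(k_it)$ is injective. Starting from $\Lambda(kp^N_n)=\frac12$, we can thus recover $p^N_n,p^N_{n-1},\dots,p^N_1$. Since $p_1^{l+1}=p_n^l$, we can continue down to $p_1^1=t_a$. Hence the sign vectors are distinct.

Finally, split the indices $a$ into $Q$ consecutive groups of size $k$. In each group, $kp_n^N=k\Lambda((a-\frac12)/k)$ takes the values $\frac12,\frac32,\dots,k-\frac12$. So $f_{n,1}(p^N)=kp_n^N-1$ takes both signs in each group.

Fix $\delta$ so small that every $\Gamma(t_a)$ has the same signs as its limit point.

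\underline{Choice of $U$ and proof of (c).} We have $3(r_{l,2/3}-r_{l,1/3})=\sum_{i\le l}\rho_i(p_0^i-1)$. It follows that $S=0$ if and only if $p_0^l=1$ and $e_l=0$ for all $l$. By Proposition~\ref{prop:fold}, the function
\[
E_0=\sum_l\rho_lP(p^l)+S
\]
is nonnegative on $B^N$, and its zero set there is exactly $\Gamma([0,\bar t])$. Let $U$ be the open $\omega$-neighborhood of this curve. Choose $\omega\le\delta/2$ so small that $\overline U\subset B^N$ and, on $U$,
\[
\|\nabla S\|\le\tfrac14,\qquad 0<\In(p^l)/p^l_0<1\quad(l\ge2).
\]
If $\|\p-\Gamma(t)\|<\omega$ and $\In(p^1)=t_a$, then $|t-t_a|\le2\omega$. Thus $\|\p-\Gamma(t_a)\|=\mathcal O(\omega)$, and (c) holds once $\omega$ is small enough.

\underline{Proof of (a).} Let $\mu=\frac18\min_{\partial U}E_0>0$ and $\tau=\min\{\frac18,\frac\mu3\}$. Then $|\tau\In|\le\mu$ on $B$, which gives both bounds on $E$. The identity $E(\Gamma(t))=-\tau t$ holds because $E_0$ vanishes on the curve. The Lipschitz bound holds for all sufficiently small $c$.

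\underline{Proof of (b).} Suppose that some $p^l\notin\mathcal C$. Move this block in the direction given by Proposition~\ref{prop:fold}. The derivative of $E$ is at most $-\rho_l+\frac14+2\tau\le-\frac12$.

Otherwise, $p^l=p_0^l\chi(s_l)$ for all $l$, where $s_l=\In(p^l)/p_0^l$. We have $s_l\in(0,1)$ for $l\ge2$, and $0\le s_1<(1-\delta)/(1-\delta/2)<1$. Keep all $p_0^l$ fixed and increase $s_1$ at unit speed. Determine $s_2,\dots,s_N$ successively so that each
\[
e_l=\sum_{i<l}\rho_i\big(p_0^i\Out(\chi(s_i))-p_0^ls_l\big)
\]
stays constant. For a short time, all $s_l$ remain in $[0,1]$, and the motion is linear because $\chi$ is piecewise linear. Its speed is bounded independently of $\p$, since $\chi$ is Lipschitz and $p_0^l\in[\frac12,2]$. During this motion, $S$ is constant and each $P(p^l)$ is zero. So $E$ decreases at rate $\tau p_0^1\ge\tau/2$. This proves (b) for all sufficiently small $c$.\hfill$\square$

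\subsection{Proof of Proposition~\ref{prop:shared}}\label{app:shared}

For $p\in B$, we have $J(p)\ge p_0-0.02\ge0.48$ and $|\kappa q_i\In(p)|\le0.03$. Consequently,
\begin{equation}\label{eq:signs}
\langle G_ip,a_{l,s}\rangle=\rho_i\big((l-i)J(p)-\kappa q_i\In(p)+sp_0\big)\quad
\begin{cases}>0&\text{if }i\le l\text{ and }s\ge\frac13,\\ <0&\text{if }i>l\text{ and }s\le\frac23.\end{cases}
\end{equation}
Since $\ker G_l=\R\nu$, every linear form that vanishes at $\nu$ equals $\langle G_l\,\cdot\,,x\rangle$ for some $x$.

\underline{Step 1: One form and one neuron.} No $f\in\mathcal F$ vanishes at $\nu$. Indeed, $f_{i,r}(\nu)=k_i\nu_i\neq0$ and $d_{i,r}(\nu)=k_i\nu_i\pm\nu_{i+1}$. The latter is nonzero because $k_1\delta<1$ if $i=1$, and because $k\ge2$ if $i\ge2$. Hence $\rho_l(f/f(\nu)-p_2)$ is a well-defined form that vanishes at $\nu$. So there is a point $x=x(f,l)$ with
\[
\lambda_{l,x}=\rho_lf/f(\nu).
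\]
With $\beta_x=2c_f|f(\nu)|$, the function $\beta_x\sigma(\lambda_{l,x})$ equals $\rho_lc_f|f|$ plus a linear form.

\underline{Step 2: The effect on the other neurons.} Let $i\ne l$ and $p\in B$. Obtain $p'$ from $p$ by changing only $p_1$, in such a way that
\[
\kappa q_l\In(p')=(i-l)J(p)+\kappa q_i\In(p).
\]
Since $J$ does not involve $p_1$, we have $G_ip/\rho_i=G_lp'/\rho_l$. For $x=x(f,l)$, this gives
\[
\lambda_{i,x}(p)=\rho_if(p')/f(\nu).
\]
If $f$ does not involve $p_1$, then $f(p')=f(p)$, so the same point serves all neurons. We put one point into $X$ for each of these $(n-1)(2k+1)-k$ forms.

The other $2k_1+1$ forms are $f_{1,r}$ and $d_{1,r}$. We have $|\In(p')|\ge(0.48-0.03)/\kappa=45$, and hence $|p_1'|\ge44$. For these forms, therefore, $|f(p')|\ge44k_1-2k_1-2>0$. Thus $\lambda_{i,x}$ has no zero on the convex set $B$, and $\sigma(\lambda_{i,x})$ is linear there. We put $x(f,l)$ into $X$ for each of these forms and each $l$.

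Forms with $c_f=0$ receive their points as well, which gives the last claim of the proposition. At this stage, the required identity holds up to a missing term $\sum_l\ell_l(p^l)$ with linear forms $\ell_l$.

\underline{Step 3: Linear terms.} We treat $l=N,N-1,\dots,1$ in turn. By \eqref{eq:signs}, a large multiple $x$ of $a_{l,1/2}$ makes $\lambda_{i,x}$ positive on $B$ for $i\le l$ and negative on $B$ for $i>l$. Since $\lambda_{l,x}(\nu)=\rho_l\neq0$, we can write $\ell_l=\beta\lambda_{l,x}+\langle G_l\,\cdot\,,x'\rangle$ for some $\beta$ and $x'$. For small $s>0$, the point $x+sx'$ gives the same signs as $x$. Therefore
\[
\ell_l=(\beta-1/s)\,\sigma(\lambda_{l,x})+(1/s)\,\sigma(\lambda_{l,x+sx'})\qquad\text{on }B.
\]
Adding these two points supplies $\ell_l$. They do not affect neurons $i>l$, and they change $\ell_i$ for $i<l$ only by linear forms.

We have used $(n-1)(2k+1)-k+N(2k_1+3)$ points. By \eqref{eq:m}, this is at most $m-2N-1$. We fill up the list with arbitrary points that have $\beta_x=0$.\hfill$\square$

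\subsection{Proof of Proposition~\ref{prop:loss}}\label{app:loss}

If $T_1p$ vanishes at all covariates, then $f_{i,r}(p)=0$ for all $i$ and $r$, so $p=0$. As $T_1$ is a bijection, $M$ has full column rank.

For $\alpha_l>0$, we have $\alpha_l\sigma(u_l)=\sigma(T_lp^l)$. The squared error of a cluster sample is therefore
\[
\frac{\beta_x^2}{4\eta^2}+\beta_x\sum_l\sigma(\lambda_{l,x}(p^l))+\eta^2\Big(\sum_l\sigma(\lambda_{l,x}(p^l))\Big)^2.
\]
The first terms sum to $C_0$. The second terms sum to $E-S$ by Proposition~\ref{prop:shared}. The third terms go into $F$.

For fixed $\xi$ and small $\eta$, the intercept $\eta\rho_ip_2$ does not change the signs given by \eqref{eq:signs} at the coupling samples and the exit sample. Exactly the neurons $i\le l$ are then active at the coupling sample $a_{l,s}$. We have
\[
\sum_{i\le l}e_i=\sum_{i\le l}(l-i)\rho_i\Out(p^i)-\sum_{2\le i\le l}\rho_iq_i\In(p^i).
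\]
By \eqref{eq:signs}, the residual at $a_{l,s}$ is thus
\[
r_{l,s}(\p)+\kappa\xi\rho_1\In(p^1)+\eta\sum_{i\le l}\rho_ip^i_2 .
\]
The squares of these residuals sum to $S$ plus a remainder, which goes into $F$. On $B^N$, the supremum norm and the Lipschitz constant of this remainder are $\mathcal O(\xi+\eta)$.

At $x^\star$, the neurons $i\ge2$ are inactive, and the identity in \eqref{eq:signs} gives $(T_1p)(x^\star)=\psi(p)$. This proves \eqref{eq:loss}. The supremum norm and the Lipschitz constant of $F$ are at most $C(\xi+\eta)+C_\xi\eta^2$, where $C$ depends on neither $\xi$ nor $\eta$, and $C_\xi$ does not depend on $\eta$. Choosing first $\xi$ and then $\eta$ small gives the claimed bounds.\hfill$\square$

\section{Complexity Analysis}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

For $s>0$, replacing $(y,\gamma,\theta)$ by $(s^2y,s^2\gamma,s\theta)$ multiplies $L$ by $s^4$ and preserves patterns. It therefore suffices to prove the theorem for one value of $\gamma$, which we may choose.

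\underline{Choice of the constants.} Take $\delta,\tau,\mu,c$, and $U$ from Proposition~\ref{prop:valley}. Put $C_1=8N^3\rho_1^2+2$, and choose $R$ with $C_1/(R\delta)^2<\varepsilon$. Choose $\xi$ and then $\eta$ as in Proposition~\ref{prop:loss}, with $\eta$ so small that the following also hold.
\begin{enumerate}
\item[(i)] $\psi(p^1)<0$ whenever $\p\in\overline U$ and $\In(p^1)\le1-2\delta$. This is possible because $\In(p^1)-(1-\delta)p_0^1\le-\delta/2$ there.
\item[(ii)] $\psi(\chi(t))=R(t-1+\delta)+\eta\rho_1\chi_2(t)$ is increasing in $t$.
\item[(iii)] For $u=T_1\chi(1)$, the sum of $\sigma(u(x_j))^2$ over all samples except the exit sample is at most $C_1-1$. This is possible because $u\le2N\rho_1$ at the $2N$ coupling samples and $u=\mathcal O(\eta)$ at the cluster samples.
\end{enumerate}
The covariates, and hence the norm $\|\cdot\|_*$, are now fixed. Let $\theta^0$ be the point with $\alpha=(1,\dots,1)$ and $\p=\Gamma(0)$. Set
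\[
\underline\alpha=\tfrac12\min\Big\{1,\ \min_{l,\ p\in B}\|T_lp\|_*^{1/2}\Big\}>0 .
\]
In model coordinates, $\Reg=\sum_l(\|T_lp^l\|_*^2/\alpha_l^2+\alpha_l^2)$. Choose $\gamma\le1$ so small that $\gamma\Reg(\theta^0)\le\mu$ and that $\gamma\Reg$ is $(c/4)$-Lipschitz in $\p\in B^N$ for every fixed $\alpha$ with all $\alpha_l\ge\underline\alpha$. The target $Y$ is chosen last.

\underline{The valley.} With $L_0=C_0+Y^2$, define
\begin{align*}
\V&=\{\theta:\ \text{all }\alpha_l>0,\ \ \p\in\overline U,\ \ \In(p^1)\le1-2\delta,\ \ L(\theta)\le L_0+4\mu\},\\
\V_0&=\{\theta:\ \text{all }\alpha_l>0,\ \ \p\in U,\ \ \In(p^1)<t_1,\ \ L(\theta)<L_0+4\mu\}.
\end{align*}
The set $\V_0$ is open and contained in $\V$. The set $\V$ is closed, because $\p\in\overline U$ implies $\alpha_lu_l\ne0$, so no $\alpha_l$ vanishes at a limit point. By (i), \eqref{eq:loss}, and Proposition~\ref{prop:valley}(a),
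\begin{equation}\label{eq:levels}
L(\theta^0)\le L_0+2\mu,\qquad L\ge L_0-2\mu\quad\text{on }\V.
\end{equation}
In particular, $\theta^0\in\V_0$. A point of $\V$ with $\p\in\partial U$ would have $L\ge L_0+6\mu$, which is impossible. Hence
\begin{equation}\label{eq:inside}
\p(\theta)\in U\qquad\text{for all }\theta\in\V.
\end{equation}

\underline{(V1).} Let $\bar\theta\in\V$. Suppose first that $\bar\alpha_l\ne\|\bar u_l\|_*$ for some $l$. At a point $\theta$ near $\bar\theta$, consider the line $((1+s)\alpha_l,(1-s)u_l)$. Along it, the output of neuron $l$ is multiplied by $1-s^2$. So the derivative of $L$ at $s=0$ is $2\gamma(\alpha_l^2-\|u_l\|_*^2)$. This is bounded away from zero near $\bar\theta$, and Remark~\ref{rem:test} applies.

Otherwise, $\bar\alpha_l^2=\|T_l\bar p^l\|_*$, and so $\bar\alpha_l\ge2\underline\alpha$ for all $l$. By (i) and \eqref{eq:inside}, every $\theta$ near $\bar\theta$ satisfies
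\[
\alpha_l>\underline\alpha\text{ for all }l,\qquad \p\in U,\qquad \In(p^1)<1-\delta,\qquad \psi(p^1)<0 .
\]
Keep $\alpha$ fixed and move $\p$ in the unit direction $v$ of Proposition~\ref{prop:valley}(b). By \eqref{eq:loss}, the derivative of $L$ is at most $-c+c/4+c/4=-c/2$. The corresponding direction of $u_l$ is $T_lv^l/\alpha_l$, which is bounded. Remark~\ref{rem:test} applies again.

\underline{(V2).} This follows from \eqref{eq:levels} for large $Y$.

\underline{(V3).} Consider a descent path that starts in $\V_0$ and leaves $\V$. Let $s^*$ be the infimum of the times at which it is outside $\V$. Then $\theta(s)\in\V$ for all $s\le s^*$. The bound $L<L_0+4\mu$ holds along the whole path. The conditions $\alpha_l>0$ and $\p\in U$ are open, and they hold at $s^*$ by \eqref{eq:inside}. Hence $\In(p^1)=1-2\delta$ at time $s^*$.

By continuity, $\In(p^1)$ takes the values $t_1,\dots,t_{kQ}$ at increasing times before $s^*$, while $\p\in U$. By Proposition~\ref{prop:shared}, for each $l$ and $f\in\mathcal F$, there is a sample $j$ such that $\alpha_lu_l(x_j)$ is a fixed nonzero multiple of $f(p^l)$. Since $\alpha_l>0$, Proposition~\ref{prop:valley}(c) gives both claims.

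\underline{(V4).} Keep $\alpha=(1,\dots,1)$ and follow $\p=\Gamma(t)$ for $t\in[0,1]$. The term $E$ decreases at rate $\tau$, while $F+\gamma\Reg$ changes at rate at most $(c/2)(\tau/c)=\tau/2$. Put $\psi_1=\psi(\chi(1))\ge R\delta$. If $Y\ge\psi_1$, the error of the exit sample does not increase, by (ii). Thus $L$ decreases along this curve.

At its end, move $\alpha_1$ to the minimizer of the convex quadratic $\alpha_1\mapsto L$, keeping all other parameters fixed. This motion is also monotone. The choice $\alpha_1=Y/\psi_1$ fits the exit sample exactly. By (iii) and $\gamma\le1$, the final loss is therefore at most
\[
C_1Y^2/(R\delta)^2+\mathcal O(Y)\qquad\text{as }Y\to\infty .
\]
Since $L(\theta^0)\ge Y^2$, this is at most $\varepsilon L(\theta^0)$ for large $Y$.\hfill$\square$

\subsection{Proof of Theorem~\ref{thm:sharp}}\label{app:sharp}

Let $m\ge\max\{10n,14N\}$. Take $k=\lfloor m/(5n)\rfloor\ge2$ and $k_1=\lfloor m/(14N)\rfloor\ge1$. Then $(n-1)(2k+1)\le\frac52nk\le m/2$ and $N(2k_1+5)\le7Nk_1\le m/2$, so \eqref{eq:m} holds. By (V1) and (V3),
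\[
\A(m,n,N)\ge k\,(k_1k^{n-2})^N.
\]
Together with Proposition~\ref{prop:upper}, this gives (a). The lower bound in (b) follows from $n-2\ge n/3$ and $m/n<5(k+1)\le k^4$. The upper bound follows from Proposition~\ref{prop:upper} and $2^{1/n}e\le10\le m/n$.\hfill$\square$

\subsection{Proof of Corollary~\ref{cor:dcon}}\label{app:dcon}

(a) By Remark~\ref{rem:dca}, the polygon through the iterates is a descent path. The function $u_N(x_j)$ in (V3) is affine on each segment, and it is constant unless $(w_N,b_N)$ changes. To change sign $Q$ times, it needs at least $Q$ nonconstant segments. The second claim follows from (V1), (V2), and the closedness of $\V$.

(b) Take $N=1$, $k_1=k=2$, and $n=\lfloor(m-4)/5\rfloor\ge3$. Then \eqref{eq:m} holds, and $Q=2^{n-1}\ge2^{m/5-3}$. Start at $\theta^0$. In the normalization of Appendix~\ref{app:main}, the first inner loop keeps $\alpha_1=1>\underline\alpha$ fixed. The direction used in the second case of (V1) requires only $\alpha_1>\underline\alpha$ and does not move $\alpha_1$. Hence no point of $\V$ with $\alpha_1=1$ is a local solution of the subproblem. The inner loop must leave $\V$, which takes at least $Q$ iterations by~(a).\hfill$\square$

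\end{document}
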